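# Estimating the Log-Likelihood with Imperfect Mean in Diffusion Probabilistic Models: The Covariance Gives an Optimal Quadratic Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion probabilistic models (DPMs) evaluate likelihoods as well as generate samples, and both tasks are paid for in network calls. A learned diagonal covariance helps in practice when few calls are allowed, but it has been unclear whether it changes the order of the cost. We prove that for likelihood evaluation it does. With the mean alone, finding the log-density of a $d$-dimensional sample to constant accuracy takes $\Omega(d)$ calls. With the covariance networks of Bao et al. (2022a), $\tilde O(\sqrt d)$ calls suffice for every data distribution with a finite second moment. The calls fit in logarithmically many parallel rounds, and their number is polylogarithmic in the inverse tolerance. The two existing covariance estimates have opposite first-order biases under an imperfect mean, and their average tolerates inverse-polylogarithmic network errors. At that accuracy we prove a matching $\tilde\Omega(\sqrt d)$ lower bound for all adaptive algorithms. At worst-case test points, the same lower bound holds even with nearly exact full covariances.

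## 1. Introduction

Diffusion probabilistic models (Ho et al., 2020; Song et al., 2021b) learn the conditional mean of the noise in a corrupted data point. Bao et al. (2022a) attach small networks that also learn its conditional second moments. One predicts the squared noise (SN). The other predicts the noise prediction residual (NPR), which accounts for an imperfect mean. Each gives a diagonal covariance at little extra cost, and the NPR covariance improves likelihood results on short trajectories.

How many calls such networks can save has remained unclear. Existing analyses study the gap in the evidence lower bound (ELBO). There, a full covariance improves the rate in the number of timesteps (Reeves & Pfister, 2025; Akhtar et al., 2026), while a diagonal one is reported to improve only the constant (Akhtar et al., 2026). For sampling, the mean alone already achieves $\tilde O(\sqrt d)$ calls (Chen et al., 2026). However, the ELBO is only one way to compute a likelihood from the networks. We ask what the best way costs.

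We show that the diagonal covariance lowers the cost from at least linear in $d$ to $\tilde\Theta(\sqrt d)$. Along a forward path with one fixed noise vector, the mean and the covariance together determine the derivative of the log-density. This derivative can jump by order $d$ within a very short interval. It is nevertheless monotone up to a known linear term, so two calls can certify that it is analytic on an interval. This yields an adaptive trajectory of $\tilde O(\sqrt d)$ timesteps, with no smoothness assumption on the data or the networks (Theorem 4.1). To our knowledge, it is the first likelihood guarantee for general data that is sublinear in $d$.

Two more ingredients complete the result. First, using SN or NPR alone can amplify the error of the mean by $\sqrt d$, and their average cancels this bias (Theorem 3.2). Second, no algorithm can improve the exponent $1/2$ under the same assumptions (Theorem 5.1).

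| Notation | Meaning |
|---|---|
| $q$, $q_s$ | data distribution, and its density after adding noise of variance $s$ |
| $\epsilon^*$, $\hat\epsilon$ | conditional mean of the noise, and the noise prediction network |
| $h^*$, $h$ | summed SN target, and summed output of the SN network |
| $g^*$, $g$ | summed NPR target, and summed output of the NPR network |
| $\eta$, $\ell$ | tolerance in nats, and $\ell=\log(10d(1+R)/\eta)$ |
| $\Delta_{\rm mean}$, $\Delta_{\rm cov}$ | errors of the networks, integrated over noise levels |
| $c$, $C$ | positive absolute constants that may change between lines |

*Table 1. Summary of notation.*

## 2. Background

Let $x_0\sim q$ on $\mathbb R^d$ with $\mathbb E\|x_0\|^2\le R^2$, where $R$ is known. Let $x_s=x_0+\sqrt s\,\epsilon$ with $\epsilon\sim\mathcal N(0,I)$, and let $q_s$ be its density. Up to scaling, this is the usual forward process with $s=\bar\beta_n/\bar\alpha_n$. We choose units in which the smallest noise variance is 1. A smallest variance $\sigma^2$ replaces $R$ by $R/\sigma$, which enters our bounds only through $\ell$.

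The noise prediction network $\hat\epsilon(y,s)$ estimates $\epsilon^*(y,s)=\mathbb E[\epsilon\mid x_s=y]$. The SN and NPR networks estimate the coordinatewise conditional means of $\epsilon^2$ and $(\epsilon-\hat\epsilon)^2$. We write $h$ and $g$ for the sums of their output coordinates, with targets

$$
h^*(y,s)=\mathbb E\big[\|\epsilon\|^2\mid x_s=y\big],\qquad g^*(y,s)=\mathbb E\big[\|\epsilon-\hat\epsilon(y,s)\|^2\mid x_s=y\big].
$$

These networks can share a backbone. A *call* at $(y,s)$ returns all their output coordinates.

An estimator receives a test point $x\sim q_1$ and makes calls adaptively. It is *$\eta$-accurate* if its output is within $\eta\in(0,1]$ of $\log q_1(x)$ with probability at least $0.9$. The tolerance is for the whole vector, not per dimension.

We index noise levels by $s=\cosh^2u$, so that $du$ is comparable to $ds/s$ for $s\ge2$. Define $L>0$ by $\cosh^2L=1000(d+2R^2)/\eta^2$. The errors of the networks are

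$$
\Delta_{\rm mean}=\int_0^{L+1}\mathbb E\,\Big|\,\|\epsilon-\hat\epsilon\|^2-\|\epsilon-\epsilon^*\|^2\Big|\,du,\qquad
\Delta_{\rm cov}=\int_0^{L+1}\mathbb E\big[|h-h^*|+|g-g^*|\big]\,du,
$$

with all functions evaluated at $(x_s,s)$.

Thus $\Delta_{\rm mean}$ is the mean absolute excess training loss. Without the absolute value it is the usual excess loss $\Delta_{\rm mse}=\int_0^{L+1}\mathbb E\|\hat\epsilon-\epsilon^*\|^2du$. By Cauchy–Schwarz,

$$
\Delta_{\rm mse}\le\Delta_{\rm mean}\le\Delta_{\rm mse}+2\sqrt{d(L+1)\Delta_{\rm mse}},
$$

and $d$ can be replaced by $\kappa$ if $\mathrm{Cov}(\epsilon\mid x_s)\preceq\kappa I$. Likewise, each term of $\Delta_{\rm cov}$ is at most $\sqrt{d(L+1)}$ times the square root of that network's integrated excess squared loss. So excess squared losses that are polynomially small in $\eta/(d\ell)$ suffice for our upper bound.

## 3. Method

We first write the log-likelihood as an integral of two conditional moments, in Section 3.1. We then correct the integrand for an imperfect mean, in Section 3.2. All proofs are in Appendix A.

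### 3.1. The Log-Likelihood from Two Conditional Moments

Draw one vector $z\sim\mathcal N(0,I)$ and set

$$
y_u=x+z\sinh u,\qquad s_u=\cosh^2u,\qquad F(u)=\log q_{s_u}(y_u)+\frac d2\log(2\pi s_u).
$$

As in the DDIM forward process (Song et al., 2021a), the same noise is used at every level. For each $u\in\mathbb R$ we have $y_u\sim q_{s_u}$, which is the distribution on which the networks are trained.

**Lemma 3.1.** *(Derivative along the path) For all $x$, $z$ and $u$,*

$$
F'(u)=\tanh(u)\,h^*(y_u,s_u)-\langle\epsilon^*(y_u,s_u),z\rangle. \tag{1}
$$

The value $F(0)$ is the log-likelihood up to a known constant. The value $F(L)$ is close to $-\frac12\tanh^2(L)\|z\|^2$. It remains to integrate (1) with few calls.

### 3.2. The Integrand with an Imperfect Mean

There are two natural estimates of $h^*$. The SN network gives $h$, and the NPR network gives $g+\|\hat\epsilon\|^2$. Both make (1) sensitive to the mean, even when $h=h^*$ and $g=g^*$.

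For example, let $x_0=0$ and $\hat\epsilon=(1+b/\sqrt d)\epsilon^*$, so that the excess loss is $b^2$ at every level. The SN estimate biases (1) by $-b\sqrt d\tanh u$. The NPR estimate biases it by $(b\sqrt d+2b^2)\tanh u$.

The leading terms have opposite signs, and this holds in general. We therefore use the average:

$$
\varphi(u)=\tanh(u)\,\frac{h+g+\|\hat\epsilon\|^2}{2}-\langle\hat\epsilon,z\rangle, \tag{2}
$$

with the networks evaluated at $(y_u,s_u)$.

**Theorem 3.2.** *(Correction for an imperfect mean) For every data distribution and all networks,*

$$
\int_{-L-1}^{L+1}\mathbb E|\varphi(u)-F'(u)|\,du\le\Delta_{\rm cov}+2\Delta_{\rm mean}+2\sqrt{\Delta_{\rm mean}}.
$$

No factor of $d$ appears. Note that $(h^*+g^*-\|\hat\epsilon\|^2)/2$ is the conditional mean of $\langle\epsilon,\epsilon-\hat\epsilon\rangle$. Hence (2) can also be computed from one scalar output, regressed on this target after the mean is frozen.

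## 4. Implementation

### 4.1. An Adaptive Trajectory

Let $D=20d\,(3+\log(1+R^2/d))$. Let $a=c_0/\sqrt D$ and $\nu=\lceil C_0\ell\rceil$, where $c_0$ is a small absolute constant and $C_0$ is a large one.

**Algorithm 1** (Log-likelihood of a test point $x$)

1. Draw $z\sim\mathcal N(0,I)$ and $\vartheta\sim\mathrm{Uniform}[0,a]$. Start with the intervals $[\vartheta+ka,\vartheta+(k+1)a]$, $k\in\mathbb Z$, that meet $[0,L]$.
2. For each current interval $I$, let $u$ be its midpoint and let $r=80|I|$. Accept $I$ if $|I|\le1/(480D)$, or if
$$r\,\big(\varphi(u+r)-\varphi(u-r)\big)\le3/2.$$
Otherwise replace $I$ by those of its two halves that meet $[0,L]$. Repeat until all intervals are accepted.
3. On each accepted $I$, interpolate $\varphi$ at the $\nu$ Chebyshev nodes of $I$ by a polynomial $P_I$ of degree less than $\nu$.
4. Return
$$-\frac d2\log(2\pi)-\frac12\tanh^2(L)\|z\|^2-\sum_I\int_{I\cap[0,L]}P_I(u)\,du.$$

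If more than $C_0\sqrt D\,L$ intervals are created, the algorithm stops and returns 0.

### 4.2. The Number of Calls

**Theorem 4.1.** *(Likelihood in $\sqrt d$ calls) Algorithm 1 makes $O(\sqrt d\,\ell^{5/2})$ calls in $O(\ell)$ parallel rounds. It is $\eta$-accurate for every $q$ with $\mathbb E\|x_0\|^2\le R^2$ and all networks satisfying*

$$
\Delta_{\rm cov}+\sqrt{\Delta_{\rm mean}}\le c\,\eta/\ell^2 .
$$

The proof rests on two facts. First, $F'(u)+16Du$ is nondecreasing and its total increase is $O(DL)$. So only $O(|I|DL)$ intervals of a given length $|I|$ fail the test. Second, $e^F$ is locally close to a moment generating function. Passing the test bounds its exponential moments, which keeps its complex zeros away from $I$. Interpolation on $I$ then converges geometrically.

## 5. Lower Bounds

The bounds in this section hold for all randomized adaptive estimators with a fixed budget of calls. The calls may be made at any points and any noise levels.

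**Theorem 5.1.** *(The square root is optimal) Let $d$ exceed an absolute constant, and let $d^{-1/30}\le\delta\le1$. Suppose an estimator is $0.1$-accurate for every $q$ on $[-1,1]^d$ and all networks with $\Delta_{\rm mean}+\Delta_{\rm cov}\le\delta$. Then it needs at least $c\,\delta^3\sqrt d/\log d$ calls.*

For $\delta=c/\log^4d$, both Theorem 4.1 and Theorem 5.1 apply. The number of calls is then $\tilde\Theta(\sqrt d)$, and the same is true for every smaller inverse-polylogarithmic $\delta$.

The hard distribution has about $\sqrt d$ independent blocks, each holding a codeword. In one unknown block the codewords are reweighted, which changes the log-likelihood by a constant. Accurate networks need to reflect this only while that block is on the verge of being decoded. At a typical input, few blocks are in that state.

At worst-case test points, far stronger networks do not help either. A *$\delta$-posterior call* at $(y,s)$ returns a distribution on $[-1,1]^d$ within total variation $\delta$ of the law of $x_0$ given $x_s=y$. In particular, it supplies a full covariance.

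**Proposition 5.2.** *(Full covariances at worst-case points) Let $d$ exceed an absolute constant and let $0<\delta\le1$. Consider finding $\log q_1(x)$ within $0.1$, with probability $0.9$, for every $q$ on $[-1,1]^d$ and every $x\in[-1,1]^d$. This needs at least $c\sqrt{d/\log(2/\delta)}$ $\delta$-posterior calls. If $\delta\le c/(d\log^3d)$, then $O(\sqrt d\log^{5/2}d)$ such calls suffice.*

Finally, we record the baseline against which the speedup is measured. It adapts a standard argument for matrix–vector queries.

**Proposition 5.3.** *(The mean alone) Let $d\ge8$, and suppose that a call returns only the exact mean $\epsilon^*$. An estimator that is $0.1$-accurate for all centered Gaussian data with covariance $\preceq I$ needs more than $d/8$ calls.*

## 6. Related Work

**Covariance design in DPMs.** Nichol & Dhariwal (2021) learn a diagonal covariance from the ELBO. Bao et al. (2022b) derive the optimal isotropic one, and Bao et al. (2022a) introduce the SN and NPR networks. Reeves & Pfister (2025) and Akhtar et al. (2026) analyze moment matching for the path divergence. We use the same networks outside the ELBO.

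**Likelihood evaluation.** The probability flow ODE gives likelihoods through the divergence of the score, usually estimated with random probes (Grathwohl et al., 2019; Song et al., 2021b). Kong et al. (2023) and Premkumar (2024) use Monte Carlo averages of denoising errors. Chewi et al. (2025) prove that score estimation yields efficient density estimation. These methods use the mean only, and Proposition 5.3 limits any method built on calls to the mean.

Integrating a log-density along a path is thermodynamic integration (Gelman & Meng, 1998). Learning its time derivative is due to Choi et al. (2022), and Guth et al. (2025) use this for diffusion models. Lemma 3.1 is an instance of that idea, because $h^*=d+2s\,\partial_s\log q_s$. Our contributions are the number of calls, the correction for the mean, and the matching lower bounds.

**Faster DPMs.** Xun & Price (2026) prove an $\tilde\Omega(\sqrt d)$ lower bound for sampling by hiding the decoding threshold of a random code. Chen et al. (2026) match it, using adaptive steps and analytic continuation along the probability flow. Kou & Wang (2026) use blocks of codebooks to prove polynomial lower bounds on parallel rounds. We borrow the use of codes from these works. Our hidden parameter has to be different, because a likelihood estimator is handed a noisy codeword and can locate a single threshold by bisection.

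**Techniques.** Adaptive schedules of square-root length for convex log-partition functions go back to Štefankovič et al. (2009), whose algorithm uses samples from Gibbs distributions. The cancellation in Theorem 3.2 is a form of Neyman orthogonality (Chernozhukov et al., 2018). The martingale in Lemma A.4 is that of stochastic localization (Eldan, 2013). Proposition 5.3 follows the rotation-invariance method of Braverman et al. (2020); see also Meyer et al. (2021).

## 7. Conclusion

A learned diagonal covariance reduces the cost of likelihood evaluation from $\Omega(d)$ to $\tilde\Theta(\sqrt d)$ calls, and averaging the SN and NPR estimates makes this robust to an imperfect mean.

The results have limits. Our estimator targets the log-density of the smoothed data, and unlike the ELBO it is not a one-sided bound for a normalized model. Theorem 5.1 weakens as $\delta$ decreases, so the optimal cost at *typical* points with nearly exact networks remains open. We have not optimized constants or run experiments.

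## References

- Akhtar, M. S., El Gadarri, A., Farias, V. F., Jozefiak, A. D. The value of covariance matching in Gaussian DDPMs and the Lanczos sampler. arXiv:2605.22723, 2026.
- Bao, F., Li, C., Sun, J., Zhu, J., Zhang, B. Estimating the optimal covariance with imperfect mean in diffusion probabilistic models. ICML, 2022a.
- Bao, F., Li, C., Zhu, J., Zhang, B. Analytic-DPM. ICLR, 2022b.
- Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B. The gradient complexity of linear regression. COLT, 2020.
- Chen, F., Chen, S., Chewi, S., Lu, J., Wang, L., Zhang, M. S. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
- Chernozhukov, V., et al. Double/debiased machine learning for treatment and structural parameters. Econometrics Journal, 2018.
- Chewi, S., Kalavasis, A., Mehrotra, A., Montasser, O. DDPM score matching and distribution learning. arXiv:2504.05161, 2025.
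- Choi, K., Meng, C., Song, Y., Ermon, S. Density ratio estimation via infinitesimal classification. AISTATS, 2022.
- Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.
- Gelman, A., Meng, X.-L. Simulating normalizing constants. Statistical Science, 1998.
- Grathwohl, W., et al. FFJORD. ICLR, 2019.
- Guth, F., Kadkhodaie, Z., Simoncelli, E. P. Learning normalized image densities via dual score matching. 2025.
- Ho, J., Jain, A., Abbeel, P. Denoising diffusion probabilistic models. NeurIPS, 2020.
- Kong, X., Brekelmans, R., Ver Steeg, G. Information-theoretic diffusion. ICLR, 2023.
- Kou, Y., Wang, Y. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.
- Meyer, R., Musco, C., Musco, C., Woodruff, D. Hutch++: Optimal stochastic trace estimation. SOSA, 2021.
- Nichol, A., Dhariwal, P. Improved denoising diffusion probabilistic models. ICML, 2021.
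- Premkumar, A. Diffusion density estimators. arXiv:2410.06986, 2024.
- Reeves, G., Pfister, H. D. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.
- Song, J., Meng, C., Ermon, S. Denoising diffusion implicit models. ICLR, 2021a.
- Song, Y., et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021b.
- Štefankovič, D., Vempala, S., Vigoda, E. Adaptive simulated annealing. Journal of the ACM, 2009.
- Xun, Z., Price, E. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## A. Proof

### A.1. Proof of Lemma 3.1 and Theorem 3.2

Write $T=\tanh u$. For $w\in\mathbb R^d$ define

$$
e_u(w)=\frac{y_u-w}{\cosh u}=(x-w)\operatorname{sech}u+Tz,\qquad H_u(w)=\tfrac12\|e_u(w)\|^2 .
$$

Then $F(u)=\log\int e^{-H_u}dq$. The law of $x_0$ given $x_{s_u}=y_u$ is $e^{-H_u-F(u)}dq$, and we write $\mathbb E_u$ for expectation under it. Since $\partial_ue_u=z-Te_u$,

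$$
H_u'=\langle e_u,z\rangle-T\|e_u\|^2,\qquad H_u''=\|z\|^2-3T\langle e_u,z\rangle+(3T^2-1)\|e_u\|^2. \tag{3}
$$

The first two $u$-derivatives of $e^{-H_u}$ are bounded uniformly in $(u,w)$, so we may differentiate under the integral:

$$
F'(u)=-\mathbb E_uH_u',\qquad F''(u)=\mathrm{Var}_u(H'_u)-\mathbb E_uH_u''. \tag{4}
$$

The first identity is Lemma 3.1. ∎

*Proof of Theorem 3.2.* Write $x=x_0+\xi$ with $\xi\sim\mathcal N(0,I)$, and set

$$
\epsilon=\xi\operatorname{sech}u+Tz,\qquad\epsilon^\perp=z\operatorname{sech}u-T\xi .
$$

These are independent standard Gaussian vectors, independent of $x_0$. They satisfy $y_u=x_0+\sqrt{s_u}\,\epsilon$ and $z=T\epsilon+\epsilon^\perp\operatorname{sech}u$.

Let $b=\hat\epsilon-\epsilon^*$. Expanding $g^*$ gives $(h^*+g^*+\|\hat\epsilon\|^2)/2=h^*+\langle b,\hat\epsilon\rangle$. Subtracting (1) from (2),

$$
\varphi-F'=\frac T2\big[(h-h^*)+(g-g^*)\big]+T\langle b,\hat\epsilon-\epsilon\rangle-\langle b,\epsilon^\perp\rangle\operatorname{sech}u .
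$$

Let $X=\|\epsilon-\hat\epsilon\|^2-\|\epsilon-\epsilon^*\|^2$. Then $2\langle b,\hat\epsilon-\epsilon\rangle=\|b\|^2+X$ and $\mathbb E\|b\|^2=\mathbb EX\le\mathbb E|X|$. Also, $\epsilon^\perp$ is independent of $b$. Therefore

$$
\mathbb E|\varphi-F'|\le\tfrac12\mathbb E\big[|h-h^*|+|g-g^*|\big]+\mathbb E|X|+\sqrt{\mathbb E|X|}\,\operatorname{sech}u .
$$

The right side is even in $u$. Integrate it, using Cauchy–Schwarz and $\int_0^\infty\operatorname{sech}^2u\,du=1$ for the last term. ∎

### A.2. Proof of Theorem 4.1

Let $B_u=\|e_u\|^2+\|z\|^2$. The next two lemmas are deterministic, and assume

$$
-F(0)+\|z\|^2\le D. \tag{5}
$$

**Lemma A.1.** *(Semiconvexity) Under (5), for all $u\in\mathbb R$,*

$$
\mathbb E_ue^{B_u/4}\le e^D,\qquad|F'(u)|\le6D,\qquad F''(u)\ge-16D .
$$

*Proof.* Since $\operatorname{sech}^2u+T^2=1$, we have $\|e_u(w)\|^2\le\|x-w\|^2+\|z\|^2$. Hence $F(u)\ge F(0)-\|z\|^2/2$, and

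$$
\mathbb E_ue^{B_u/4}=e^{\|z\|^2/4-F(u)}\int e^{-\|e_u\|^2/4}dq\le e^D .
$$

Jensen's inequality gives $\mathbb E_uB_u\le4D$. By (3), $|H'_u|\le\frac32B_u$ and $|H_u''|\le4B_u$. Now apply (4). ∎

**Lemma A.2.** *(A two-point certificate) There is an absolute constant $c_1>0$ with the following property. Assume (5). Let $I$ have midpoint $u$, let $r=80|I|\le c_1/\sqrt D$, and suppose that*

$$
r\,\big(F'(u+r)-F'(u-r)\big)\le2. \tag{6}
$$

*If $P$ has degree less than $\nu$ and interpolates $F'$ at $\nu\ge1$ distinct points of $I$, then $\int_I|F'-P|\le(\nu+1)2^{-\nu-1}$.*

*Proof.* **Complex extension.** We have $e_{u+\zeta}=\alpha(\zeta)e_u+\beta(\zeta)z$, where

$$
\alpha(\zeta)=\frac1{\cosh\zeta+T\sinh\zeta},\qquad\beta(\zeta)=\alpha(\zeta)\big(T(\cosh\zeta-1)+\sinh\zeta\big).
$$

The denominator is a convex combination of $e^{\zeta}$ and $e^{-\zeta}$. For complex $|\zeta|\le1$, its real part is therefore at least $e^{-1}\cos1$. So $H_{u+\zeta}=\frac12\sum_i(e_{u+\zeta})_i^2$ is analytic on this disc and bounded by $CB_u$. By Cauchy's estimate there is an absolute constant $C_1$ such that

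$$
\rho_\zeta:=H_u+\zeta H_u'-H_{u+\zeta}\quad\text{satisfies}\quad|\rho_\zeta|\le C_1|\zeta|^2B_u\quad\text{for }|\zeta|\le\tfrac12 .
$$

Choose $c_1$ so that $32Dr^2\le1$ and $4C_1Dr^2\le1$. Let $V=-H_u'-F'(u)$. For real $\zeta$,

$$
\Phi(\zeta):=F(u+\zeta)-F(u)-\zeta F'(u)=\log\mathbb E_ue^{\zeta V+\rho_\zeta}.
$$

**Exponential moments.** The function $v\mapsto F(v)+8Dv^2$ is convex. With (6), this gives $\Phi(\pm r)\le2+32Dr^2\le3$. Lemma A.1 and Jensen's inequality give $\mathbb E_ue^{C_1r^2B_u}\le e$. By Cauchy–Schwarz,

$$
\mathbb E_ue^{\pm rV/2}\le\big(e^{\Phi(\pm r)}\,\mathbb E_ue^{-\rho_{\pm r}}\big)^{1/2}\le e^2 .
$$

Thus $\mathbb E_ue^{r|V|/2}\le2e^2\le e^3$. Put $N=r|V|/2+C_1r^2B_u$. Cauchy–Schwarz again gives $\mathbb E_ue^{N/2}\le e^2$.

**A zero-free disc.** For complex $|\zeta|\le r/20$ we have $|\zeta V+\rho_\zeta|\le N/10$. Hence

$$
\big|\mathbb E_ue^{\zeta V+\rho_\zeta}-1\big|\le\mathbb E_ue^{N/10}-1\le e^{2/5}-1<\tfrac12 .
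$$

By dominated convergence, $\Phi$ extends analytically to this disc, with $|\Phi|\le1$.

For $v\in I$, the disc of radius $2|I|=r/40$ around $v-u$ lies inside it. So $|F^{(\nu+1)}(v)|\le(\nu+1)!\,(2|I|)^{-\nu-1}$. The interpolation remainder formula gives, on $I$,

$$
|F'-P|\le\frac{|I|^\nu}{\nu!}\sup_I|F^{(\nu+1)}|\le\frac{(\nu+1)2^{-\nu-1}}{|I|}.\qquad∎
$$

**Lemma A.3.** *(The endpoints) Condition (5) fails with probability at most $0.025$. The variable $\Lambda=F(L)+\frac12\tanh^2(L)\|z\|^2$ satisfies $\mathbb P(|\Lambda|>\eta/4)\le0.024$.*

*Proof.* We have $-F(0)\ge0$. The Gaussian maximum-entropy bound gives $\mathbb E[-F(0)]\le\frac d2(1+\log(1+R^2/d))$. So the left side of (5) has mean at most $D/40$, and Markov's inequality proves the first claim.

Let $t=\operatorname{sech}^2L$. Then

$$
\Lambda=\log\int\exp\Big(-\frac t2\|x-w\|^2-\sqrt t\,\tanh(L)\langle x-w,z\rangle\Big)\,q(dw).
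$$

Integrating over $z$ gives $\mathbb Ee^\Lambda\le1$. Jensen's inequality gives $\mathbb E\Lambda\ge-t(d+2R^2)/2=-\eta^2/2000$. Hence $\mathbb E[e^\Lambda-1-\Lambda]\le\eta^2/2000$. This integrand is nonnegative, and is at least $\eta^2/48$ when $|\Lambda|\ge\eta/4$. Apply Markov's inequality. ∎

*Proof of Theorem 4.1.* We have $L=O(\ell)$ and $D=O(d\ell)$. The stopping rule bounds the number of calls by $O(\sqrt D\,L\nu)=O(\sqrt d\,\ell^{5/2})$. There are $O(\ell)$ generations of intervals, and each takes one round.

**Network errors.** Consider every interval that would be created if all tests failed and there were no stopping rule. Each has $\nu+2$ associated points, namely its Chebyshev nodes and its two test points. For small $c_0$ they lie in $[-1,L+1]$. Let

$$
\mathcal E=\sum_I|I|\sum_{v\text{ associated with }I}|\varphi(v)-F'(v)| .
$$

This sum does not depend on the algorithm's decisions. Fix a generation and one of the $\nu+2$ positions. The corresponding points lie on a lattice of spacing $|I|$, whose offset is uniform and independent of $(x,z)$. Therefore

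$$
\mathbb E\mathcal E\le C\ell^2\int_{-1}^{L+1}\mathbb E|\varphi-F'|\,du\le\eta/4000,
$$

by Theorem 3.2, if the constant $c$ in the hypothesis is small enough.

With Lemma A.3, the following three events hold together with probability at least $1-0.05-0.025-0.024>0.9$: the bound $\mathcal E\le\eta/200$, condition (5), and $|\Lambda|\le\eta/4$. We work on their intersection.

Every test statistic is then within $80\mathcal E\le0.4$ of its value with $F'$ in place of $\varphi$. So intervals accepted by the test satisfy (6). Intervals accepted for their length satisfy (6) because $|F'|\le6D$.

**Counting intervals.** The function $\psi(u)=F'(u)+16Du$ is nondecreasing, and $\psi(L+1)-\psi(-1)\le CDL$. Every split interval has $\psi(u+r)-\psi(u-r)>1/r$. Within a generation, the open windows $(u-r,u+r)$ cover each point at most 160 times. So at most $CrDL$ intervals of that generation are split.

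The values of $r$ over all generations sum to at most $160a$. The total number of intervals is thus $O(L/a+aDL)=O(\sqrt D\,L)$. For large $C_0$, the stopping rule is not triggered.

**Total error.** On $[-1,1]$, the Lagrange polynomial of the Chebyshev node $v_i$ is

$$
\frac1\nu\Big(1+2\sum_{k=1}^{\nu-1}\mathsf T_k(v_i)\mathsf T_k(v)\Big),
$$

where $\mathsf T_k$ are the Chebyshev polynomials. It is bounded by 2. So interpolating $\varphi$ instead of $F'$ changes the output by at most $2\mathcal E$.

By Lemma A.2, the interpolation errors for $F'$ sum to at most $C\sqrt D\,L\,\nu2^{-\nu}\le\eta/4$ for large $C_0$. Finally,

$$
\log q_1(x)=-\frac d2\log(2\pi)+F(L)-\int_0^LF'(u)\,du .
$$

The output therefore has error at most $|\Lambda|+\eta/4+2\mathcal E<\eta$. ∎

### A.3. Proof of Theorem 5.1

Auxiliary symbols are now reused. For a small absolute constant $c_2\le0.01$, set

$$
\theta=c_2\delta,\quad\gamma=\frac{c_2\delta}{\log d},\quad n=\lceil\sqrt d/\gamma\rceil,\quad\lambda=\gamma^2n,\quad m=\lfloor d/n\rfloor,\quad k=\lceil\theta^{-2}\rceil .
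$$

For large $d$ we have $\gamma\sqrt d/4\le m\le\lambda$ and $d^{0.4}\le\lambda\le n\le d$.

Let $M=\lceil e^{\lambda/5}\rceil$. Fix $v_1,\dots,v_M\in\{\pm\gamma\}^n$ such that

$$
\|v_i\|^2=\lambda,\qquad|\langle v_i,v_j\rangle|\le\gamma\lambda\quad(i\ne j). \tag{7}
$$

Such vectors exist: by Hoeffding's inequality, random signs violate (7) with probability at most $M^2e^{-\lambda/2}<1$.

**One block.** Let $V$ be uniform on these vectors, and observe $Y=\tau V+\sqrt\tau\,\epsilon$. The posterior weights are $p_i\propto e^{\langle v_i,Y\rangle}$. Put

$$
\mu=\sum_ip_iv_i,\qquad A=\sum_ip_i^2(1-p_i),\qquad W=\sum_ip_i^2(1-p_i)^2\le A .
$$

The block is *critical* if some $p_i$ lies in $[\theta,1-\theta]$.

**Lemma A.4.** *(Decoding is fast)*

1. $\lambda\int_0^\infty\mathbb EA\,d\tau\le4$ *and* $\lambda\int_0^\infty\mathbb E[A\,\mathbf 1_{\rm not\ critical}]\,d\tau\le8\theta$.
2. $\lambda\int_0^\infty\mathbb P({\rm critical})\,d\tau\le12/\theta$.
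3. $\lambda\int_0^{11}\mathbb E\sqrt W\,d\tau\le C\log\lambda$.
4. $\mathbb EA\le2e^{-\lambda/20}$ *if $\tau\le0.1$ or $\tau\ge2$. If $\tau\ge2$, then also* $\mathbb E[1-\max_ip_i]\le e^{-\lambda/4}$.

*Proof.* Realize $Y$ as $\tau V$ plus a Brownian motion in $\tau$. The innovation $Z_\tau=Y_\tau-\int_0^\tau\mu$ is a Brownian motion, and Itô's formula gives $dp_i=p_i\langle v_i-\mu,dZ_\tau\rangle$. By (7),

$$
\|v_i-\mu\|\ge\langle v_i-\mu,v_i\rangle/\sqrt\lambda\ge(1-\gamma)(1-p_i)\sqrt\lambda .
$$

So the martingale $p_i$ accumulates quadratic variation at rate at least $\frac\lambda2p_i^2(1-p_i)^2$.

Let $w\ge0$ be continuous with compact support in $(0,1)$. Define $f$ by $f(0)=f'(0)=0$ and $f''(p)=w(p)/(p^2(1-p)^2)$. Convexity gives $0\le\sum_if(p_i)\le f(1)=\int_0^1(1-p)f''(p)\,dp$. Itô's formula for $\sum_if(p_i)$ now yields

$$
\lambda\int_0^\infty\mathbb E\sum_iw(p_i)\,d\tau\le4\int_0^1\frac{w(p)}{p^2(1-p)}\,dp. \tag{8}
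$$

Both sides integrate $w$ against a measure on $(0,1)$, so (8) extends to all Borel $w\ge0$.

For item 1, take $w=p^2(1-p)$, and then its restriction to $p\notin[\theta,1-\theta]$. For item 2, take $w=\mathbf 1_{[\theta,1-\theta]}$.

For item 3, use

$$
\sqrt W\le\sum_{p_i\ge1/\lambda}p_i(1-p_i)+\Big(\sum_{p_i<1/\lambda}p_i^2\Big)^{1/2}.
$$

By (8), the expected time integrals of the two sums are at most $4\log(\lambda)/\lambda$ and $8/\lambda^2$. Apply Cauchy–Schwarz to the square root.

For item 4, let $\mathbb E_0$ denote expectation under $Y\sim\mathcal N(0,\tau I)$, and let $U_i=e^{\langle v_i,Y\rangle-\tau\lambda/2}$. The true law of $Y$ has density $\sum_iU_i/M$ relative to this law. Hence

$$
\mathbb EA\le\mathbb E\sum_ip_i^2=\frac1M\mathbb E_0\frac{\sum_iU_i^2}{\sum_iU_i}\le\frac1M\mathbb E_0\Big(\sum_iU_i^2\Big)^{1/2}\le\sqrt{e^{\tau\lambda}/M},
$$

which is at most $e^{-\lambda/20}$ for $\tau\le0.1$.

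For $\tau\ge2$, note that $\mathbb E[1-\max_ip_i]$ is the error probability of the optimal decoder. A union bound over competing codewords bounds it by $(M-1)e^{-\tau(1-\gamma)\lambda/4}\le e^{-\lambda/4}$. Finally, $A\le2(1-\max_ip_i)$. ∎

**Reweighting a block.** Let $\omega_1,\dots,\omega_M$ be independent uniform signs, and give $v_i$ prior weight proportional to $2+\omega_i$. Suppose that $\hat\epsilon,h,g$ are still computed from the original posterior $p$, while the targets $\epsilon^*,h^*,g^*$ refer to the reweighted one. Let $X=\|\epsilon-\hat\epsilon\|^2-\|\epsilon-\epsilon^*\|^2$.

**Lemma A.5.** *(Cost of ignoring the weights) Let $(V,Y)$ have its original law, independently of $\omega$. Then for $\tau\le11$,*

$$
\mathbb E\big[|X|+|g-g^*|\;\big|\;Y\big]\le16\tau\lambda\big(A+\gamma\sqrt W\big), \tag{9}
$$

$$
\mathbb E|h-h^*|\le C\min\Big\{\sqrt{\tau n\lambda\,\mathbb EA},\ \ n^{3/4}\,\mathbb E\sqrt W+n^{-1/4}\Big\}. \tag{10}
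$$

*Proof.* Let $\bar\omega=\sum_ip_i\omega_i$. Reweighting changes the posterior mean of a function $f$ by $\mathrm{Cov}_p(\omega,f)/(2+\bar\omega)$, and $2+\bar\omega\ge1$.

Put $b=\mathrm{Cov}_p(\omega,V)=\sum_ip_i\omega_i(v_i-\mu)$. Since $\epsilon=(Y-\tau V)/\sqrt\tau$ and $\|V\|$ is constant,

$$
|X|\le\tau\big(\|b\|^2+2|\langle b,V-\mu\rangle|\big),\qquad|g-g^*|\le2\tau|\langle b,\mu\rangle|,
$$

$$
|h-h^*|\le|\mathrm{Cov}_p(\omega,\|\epsilon\|^2)|=2|\langle b,Y\rangle| .
$$

From $\|v_i-\mu\|\le2(1-p_i)\sqrt\lambda$ we get $\mathbb E_\omega\|b\|^2\le4\lambda A$.

By (7), $\langle v_i-\mu,v_j\rangle=\lambda(\mathbf 1_{i=j}-p_j)+r_{ij}$ with $|r_{ij}|\le2\gamma\lambda(1-p_i)$. Thus

$$
\langle b,v_j\rangle=\lambda p_j(\omega_j-\bar\omega)+\sum_ip_i\omega_ir_{ij}.
$$

Let $S=\sum_jp_j|\langle b,v_j\rangle|$. Using $|\omega_j-\bar\omega|\le2(1-p_j)$ and the independence of the signs,

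$$
\mathbb E_\omega S\le2\lambda A+2\gamma\lambda\sqrt W .
$$

Since $|\langle b,\mu\rangle|\le S$, the left side of (9) is at most $\tau\,\mathbb E_\omega[\|b\|^2+6S]$. This proves (9).

The first bound in (10) follows from Cauchy–Schwarz and $\mathbb E\|Y\|^2\le12\tau n$.

For the second, let $N=\|\epsilon\|^2\sim\chi_n^2$, and let $N'$ be $N$ clipped to $[n-n^{3/4},n+n^{3/4}]$. At codeword $i$, the variable $N'$ differs from its posterior mean by at most $2n^{3/4}(1-p_i)$. So $\mathbb E_\omega|\mathrm{Cov}_p(\omega,N')|\le2n^{3/4}\sqrt W$. The remainder satisfies

$$
\mathbb E|\mathrm{Cov}_p(\omega,N-N')|\le2\,\mathbb E|N-N'|\le2n^{-9/4}\,\mathbb E(N-n)^4\le120\,n^{-1/4}.\qquad∎
$$

**The instances.** Draw independent amplitudes $a_1,\dots,a_m>0$, with $\log a_j^2$ uniform on $[\log4,1+\log4]$. The *base distribution* $q$ has $m$ independent blocks $a_jV_j$, with each $V_j$ uniform on the code. Its remaining coordinates are zero. It is supported in $[-1,1]^d$, and its networks are exact. At noise level $s$, block $j$ is the model above with $\tau=a_j^2/s$.

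Independently, draw $J$ uniformly from $\{1,\dots,m\}$ and draw the signs $\omega$. The *perturbed distribution* $q'$ reweights block $J$ by $\omega$.

Say that $(y,s)$ *exposes* $j$ if, under the base posterior, block $j$ is critical and at most $k$ blocks are critical. Each $(y,s)$ exposes at most $k$ indices. The networks for $q'$ return the exact moments of $q'$ when $J$ is exposed. Otherwise they return those of $q$.

**The networks are accurate.** We bound the expectation of $\Delta_{\rm mean}+\Delta_{\rm cov}$ over the instance, integrating over all $u\ge0$. Since $dq'/dq\le3$, we may draw $(x_0,y)$ from the base law at the cost of a factor 3. The posteriors factor over blocks, so only block $J$ contributes, and only when it is not exposed.

Fix $s$, and average over $a_j$. A critical block has $A\ge\theta^3$. Items 2 and 4 of Lemma A.4 therefore give

$$
\mathbb P(\text{block }j\text{ is critical})\le10\cdot\frac{12}{\lambda\theta}+2\theta^{-3}e^{-\lambda/20}\le\frac{121}{\lambda\theta}.
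$$

If block $J$ is critical but not exposed, then at least $k$ other blocks are critical. The latter event is independent of block $J$ and its amplitude. By Markov's inequality, it has probability at most $121m/(\lambda\theta k)\le121\theta$.

For $1\le s\le2$ we have $\tau\ge2$. By Lemma A.5 and item 4, these levels contribute at most $Cd\,e^{-\lambda/40}$.

For $s\ge2$ we have $du\le ds/s=|d\tau|/\tau$. The contributions are as follows.

- The term $A$ in (9) contributes at most $16(8\theta+4\cdot121\theta)$, by item 1.
- The term $\gamma\sqrt W$ in (9) contributes at most $C\gamma\log d$, by item 3.
- For $\tau\le0.1$, the first bound in (10) contributes at most $Cd\,e^{-\lambda/40}$, by item 4.
- For $\tau\ge0.1$, the second bound in (10) contributes at most $C\gamma^{-2}n^{-1/4}\log d$, by item 3.

The last quantity is at most $C\gamma^{-7/4}d^{-1/8}\log d$, which is $o(\delta)$ because $\delta\ge d^{-1/30}$. Hence

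$$
\mathbb E[\Delta_{\rm mean}+\Delta_{\rm cov}]\le C(\theta+\gamma\log d)+o(\delta)\le\delta/100
$$

for small $c_2$ and large $d$. So with probability at least $0.99$ the perturbed instance is *admissible*, meaning that $\Delta_{\rm mean}+\Delta_{\rm cov}\le\delta$.

**The estimator must find $J$.** Draw $x\sim q_1$ from the base distribution. We have

$$
\rho:=\frac{q_1'(x)}{q_1(x)}=\frac{2+\bar\omega}{2+M^{-1}\sum_i\omega_i}\ge\frac13,
$$

where $\bar\omega$ is computed in block $J$ at $(x,1)$. By item 4, $|\bar\omega|\to1$ in probability as $d\to\infty$. The denominator tends to 2 in probability. So $|\log\rho|>0.2$ with probability $1-o(1)$.

Run an estimator with budget $K$ on $x$, using the base networks. This run is independent of $J$, so it exposes $J$ with probability at most $Kk/m$. Let $\mathcal G$ be the event that all of the following hold:

- the output is within $0.1$ of $\log q_1(x)$;
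- $J$ is never exposed;
- $|\log\rho|>0.2$;
- the perturbed instance is admissible.

Then $\mathbb P(\mathcal G)\ge0.88-Kk/m$ for large $d$.

On $\mathcal G$, the run with the perturbed networks, the same $x$ and the same random bits gives the same output. That output is more than $0.1$ from $\log q_1'(x)$.

Drawing $x$ from $q_1'$ instead multiplies the joint density by $\rho\ge1/3$. So the estimator fails on an admissible instance with probability at least $\mathbb P(\mathcal G)/3$, and this must be at most $0.1$. Therefore

$$
K\ge0.58\,m/k\ge c\,\delta^3\sqrt d/\log d.\qquad∎
$$

### A.4. Proof of Proposition 5.2

**Lower bound.** Let $m=\lfloor\sqrt d/4\rfloor$. Draw $j\in\{0,\dots,m\}$ with probability proportional to $e^{-(m-j)^2}$. Let $x_0$ be $\sqrt{j/m}$ times a uniform sign vector, and call its law $q$. Given $x_s=y$, the log posterior weight of $j$ is, up to a constant,

$$
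-(m-j)^2-\frac{dj}{2ms}+\sum_{i=1}^d\log\cosh\Big(\frac{y_i}{s}\sqrt{j/m}\Big). \tag{11}
$$

Each term of the sum is concave in $j$, because $\tanh(t)/t$ decreases on $t>0$. So (11) has second differences at most $-2$. An index at distance $i$ from a mode $j^*(y,s)$ thus has posterior mass at most $e^{-i(i-1)}$. For some integer $w=O(\sqrt{\log(2/\delta)})$, the mass outside $\{j:|j-j^*|<w\}$ is at most $\delta/3$.

Draw $J$ uniformly from $\{1,\dots,\lfloor m/2\rfloor\}$. Define $q'$ by doubling the weights of all $j<J$ and normalizing.

Suppose $|J-j^*|\ge w$. Then the two posteriors have the same conditional law on $\{|j-j^*|<w\}$, and both give its complement mass at most $2\delta/3$. So they are within $\delta$ in total variation. In this case the calls for $q'$ return the posterior of $q$. All other calls are exact.

Take $x=0$. At $(y,s)=(0,1)$, the increments of (11) are at most $2m-d/(2m)\le-\sqrt d$. So $j=0$ has posterior mass $1-o(1)$. The prior mass of $\{j<J\}$ is $o(1)$. Hence $q_1'(0)/q_1(0)=2-o(1)$, and no output is correct for both distributions.

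Runs on $q$ and $q'$ with the same random bits must therefore differ with probability at least $0.8$. With $K$ calls, they differ with probability at most $2wK/\lfloor m/2\rfloor$. So $K\ge c\sqrt d/w$.

**Upper bound.** Run Algorithm 1 with $R^2=2d$ and $\eta=0.1$, computing $\hat\epsilon,h,g$ from the returned distributions. Any two points of the cube are within distance $2\sqrt d$. So $-F(0)\le2d$, and the conclusions of Lemma A.3 hold for each fixed $x$ by the same estimates.

On the cube, $|H_u'|\le6d+3\|z\|^2$. Also, $\varphi(u)$ is the mean of $-H_u'$ under the returned distribution. Therefore $\mathbb E|\varphi(u)-F'(u)|\le18\delta d$. Use this in place of Theorem 3.2 in the proof of Theorem 4.1. ∎

### A.5. Proof of Proposition 5.3

Let $q=\mathcal N(0,P)$, where $P$ is a uniformly random orthogonal projection of rank $r\in\{\lfloor d/2\rfloor,\lfloor d/2\rfloor+1\}$. Then $\epsilon^*(y,s)=(y-Py/(1+s))/\sqrt s$, so a call reveals only $Py$.

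Give the estimator $Px$ for free. We have

$$
\log q_1(x)=-\frac r2\log2-\frac d2\log(2\pi)-\frac12\|x\|^2+\frac14\|Px\|^2 .
$$

Since $\frac12\log2>0.2$, a $0.1$-accurate estimator identifies $r$ with probability $0.9$. The two laws of the transcript must then be at least $0.8$ apart in total variation.

The vectors $Px$ and $x-Px$ have uniformly random orthogonal directions. Their squared norms are independent, with laws $2\chi^2_r$ and $\chi^2_{d-r}$.

At each later stage, $P$ is known on the span of the past inputs and their images. By rotation invariance, it is a uniformly random projection on the orthogonal complement. We may assume that call $i$ is at a unit vector $v$ in this complement. Then

$$
Pv=\beta v+\sqrt{\beta(1-\beta)}\,v',\qquad\beta\sim\mathrm{Beta}\Big(\frac{r-i}2,\frac{d-r-i}2\Big),
$$

where $v'$ is an independent uniform unit vector in the complement, orthogonal to $v$. After the call, the complement loses two dimensions and one unit of rank.

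So the transcript of $K$ calls can be simulated, without knowing $r$, from independent variables $\chi^2_{r-i}$ and $\chi^2_{d-r-i}$ for $0\le i\le K$. If $K\le d/8$, all these degrees of freedom are at least $d/4$.

For $j\ge2$, the KL divergence between $\chi^2_j$ and $\chi^2_{j+1}$, in either direction, is at most $\frac18(\log\Gamma)''(j/2)\le1/(2j)$. The total divergence is therefore at most $4(K+1)/d$. By Pinsker's inequality, the total variation is at most $\sqrt{2(K+1)/d}\le\sqrt{1/2}<0.8$. This is a contradiction. ∎
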